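# Exact Variances and Optimal Error for Establishment Data, Without Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian Establishment DP (gedp), introduced by Webb et al., hides each business's value inside an interval that widens as the value grows. The noise in a published total must then depend on the data, which makes its size difficult to report. Of the two existing gedp mechanisms for sums, one has a secret variance that grows with the total. The other publishes its noise variance, but it is biased by clipping and its noise grows with the number of establishments.

In this paper, we construct mechanisms that never clip. They publish a variance and, conditionally on it, their answers are exactly unbiased and have exactly that variance. Their error depends on the data only through the largest value in the group. Such mechanisms exist when $\mu^2>12\beta_*$, where $\mu$ is the privacy parameter and $\beta_*$ is the limiting relative width of the uncertainty intervals. When $\mu^2<12\beta_*$, no mechanism can publish even a valid upper bound on its conditional squared error. When $\beta_*=0$, as for the square root neighbor function, our error is asymptotically optimal among all gedp mechanisms, including the leading constant.

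## 1 Introduction

A noisy statistic is most useful when it is unbiased and its variance is public. Analysts need both properties for confidence intervals, and agencies need them to combine overlapping tables. For bounded person-level data, the Gaussian mechanism supplies both. Business data are harder, because values are unbounded and the largest records are the ones that must not be distorted.

Webb et al. [1] proposed gedp for such data. Their main algorithmic results are that two mechanisms for group-by sums satisfy it. The *$\psi$-mechanism* has a variance that cannot be published. The *probably-no-clipping (pnc) mechanism* computes noisy upper bounds on all $n$ records, clips the data, and publishes the variance of the noise it adds. It pays for this in three ways:

- Its answers are biased, and the published variance omits the clipping error.
- Its upper bounds carry a margin of order $\sqrt{\log n}$.
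- Those bounds consume a fixed share of the privacy budget.

We remove all three costs. We choose the noise scale from a noisy version of the largest record and add noise to the *unclipped* sum. Occasionally the scale will be far too small. A heavy-tailed noise component keeps the privacy loss on that event within what the tails of Gaussian DP already allow, so no bias and no failure probability are introduced.

Our contributions are as follows.

- We show that an exact variance can be published when $\mu^2>12\beta_*$ and cannot when $\mu^2<12\beta_*$. For $\psi=\sqrt{\cdot}$ it is always possible. For $\psi=\log$ with distance parameter $\gamma$, the threshold is $\mu^2=12\gamma$.
- When $\beta_*=0$, one mechanism asymptotically matches an oracle that is given the largest record for free. A lower bound for all mechanisms, biased or not, has the same leading constant.
- For $\psi=\sqrt{\cdot}$ we give a version with explicit constants and exact 95% confidence intervals.
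- We show that least-squares microdata built from our answers are exactly unbiased.

Section 2 describes the application, Section 3 fixes notation, and Section 4 reviews earlier work. Section 5 states the main theorem and Section 6 presents the mechanisms. Sections 7 and 8 treat microdata and numerical examples, and Section 9 concludes. All proofs are deferred to the appendices.

## 2 Background on Establishment Tabulations

The motivating dataset in [1] is the Quarterly Census of Employment and Wages (QCEW).

**Queries.** Location and industry are public, while employment and wages are confidential. A group-by sum partitions establishments by public attributes and totals one confidential attribute in each group. A change to one record affects one group. Running a private mechanism independently in each group therefore has the privacy cost of a single run, so we study one group.

**Why variances matter.** Noisy tables are reconciled by inverse-variance weighting. Weights that are correlated with the errors bias the result. Webb et al. observe this on QCEW data. It persists in their pnc workflow, whose first step is a $\psi$-mechanism.

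## 3 Notation and Background

| Symbol | Meaning |
|---|---|
| $x\in[0,\infty)^n$ | Confidential values in one group |
| $S$, $M$ | Sum and maximum of $x$ |
| $\psi$, $\gamma$, $\mu$ | Neighbor function, distance parameter, privacy parameter |
| $A$, $V$ | Published answer and published variance |
| $Z$, $\varphi$, $\Phi$ | Standard normal variable, density and CDF |

*Table 1: Notation.*

For laws $P,Q$, write $P\approx_\mu Q$ if $\Phi^{-1}(P(E))\le\Phi^{-1}(Q(E))+\mu$ for every event $E$. Taking complements shows that this relation is symmetric. We also apply it to random variables.

**Definition 3.1 (gedp [1]).** A *neighbor function* $\psi$ on $[0,\infty)$ is strictly increasing, continuous and concave, with $\psi\circ\exp$ convex. Given $\gamma>0$, values $t,t'$ are *close* if $|\psi(t)-\psi(t')|\le\gamma$. Datasets are *neighbors* if they differ by replacing one value with a close value. A mechanism is *$\mu$-gedp* if its output laws on neighbors satisfy $\approx_\mu$.

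To cover $\psi=\log$, we allow $\psi(0)=-\infty$. Then $0$ is close only to itself.

Define $D_\varepsilon(P,Q)=\sup_E\{P(E)-e^\varepsilon Q(E)\}$ and
$$\delta_\mu(\varepsilon)=\Phi(-\varepsilon/\mu+\mu/2)-e^\varepsilon\Phi(-\varepsilon/\mu-\mu/2).$$
Differentiating gives
$$\partial_\mu\delta_\mu(\varepsilon)=\varphi(\varepsilon/\mu-\mu/2).\tag{1}$$

**Lemma 3.2 (Dong, Roth and Su [2]).**

1. The relation $\approx_\mu$ is preserved by postprocessing, and $P\approx_a P'\approx_b P''$ implies $P\approx_{a+b}P''$.
2. Suppose two joint laws have first marginals related by $\approx_a$, and all their conditional laws given the first coordinate are related by $\approx_b$. Then the joint laws are related by $\approx_{\sqrt{a^2+b^2}}$.
3. $P\approx_\mu Q$ if and only if $D_\varepsilon(P,Q)$ and $D_\varepsilon(Q,P)$ are at most $\delta_\mu(\varepsilon)$ for all $\varepsilon\ge0$.

For $q>3$, let $H_q$ have density $\frac{q-1}{2}(1+|u|)^{-q}$. Its variance is $2/((q-2)(q-3))$, which equals $1$ when $q=4$. Since $1+|u\pm r|\le(1+|u|)(1+|r|)$,
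$$\Pr(H_q+r\in E)\le(1+|r|)^q\Pr(H_q\in E).\tag{2}$$
This remains true after an independent random variable is added to $H_q$.

## 4 Related Work

**Mechanisms for gedp.** The $\psi$-mechanism [1, §6.1] releases $\psi(S)+\sigma Z$, where $\sigma=\gamma/\mu$. For $\psi=\sqrt{\cdot}$, the resulting unbiased estimate has variance $4\sigma^2S+2\sigma^4$.

The pnc-mechanism [1, §6.2], for one attribute and one group, splits $\mu^2=\mu_a^2+\mu_b^2$ and computes
$$\psi(u^*)=\max_j\Big\{\psi(x_j)+\frac{\gamma}{\mu_a}(Z_j+\hat\tau)\Big\},\qquad \hat\tau=\Phi^{-1}\big((1-\zeta)^{1/n}\big),\tag{3}$$
where $\zeta$ bounds the probability of clipping. It clips at $u^*$ and applies the Gaussian mechanism with budget $\mu_b$. For fixed $\zeta$, $\hat\tau\sim\sqrt{2\log n}$.

Other formal approaches to skewed data appear in [3, 4, 5]. Fitzsimons [6] proves lower bounds for counts in a related model. Private choices of a clipping level are studied in [7, 8].

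**Data-dependent noise.** Smooth sensitivity [9] gives unbiased answers with a data-dependent scale, and Haney et al. [3] applied it to establishments. It has been extended to metric privacy [10], and its noise has been improved [11, 12]. In these mechanisms the scale stays secret. Constants are also lost: under concentrated DP, the Laplace log-normal calibration of [11] has at least twice the variance of the corresponding Gaussian mechanism. Propose-test-release and private bounds on local sensitivity [13, 14] do reveal the scale, but charge a bad scale to the $\delta$ of approximate DP.

We borrow the two-stage structure from [1, 13, 14], polynomial tails from [9], and the log-normal scale multiplier from [11]. The new steps are the proof that the scale can be published under exact Gaussian DP, the threshold for doing so, and the fact that it costs nothing to first order.

**Lower bounds.** Our reduction to additive noise is a standard averaging argument, used for pure DP by Geng and Viswanath [15]. Optimal additive noise under $f$-DP is studied by Awan and Ramasethu [16].

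## 5 Exact Variances for Establishments

### 5.1 What a published variance should mean

**Definition 5.1.** A mechanism that outputs $(A,V)\in\mathbb R\times[0,\infty)$ has *exact variance* if, for every dataset, almost surely
$$\mathbb E[A-S\mid V]=0\qquad\text{and}\qquad\mathbb E[(A-S)^2\mid V]=V.$$
It has an *honest variance bound* if, for every dataset, $\mathbb E[(A-S)^2\mid V]\le V$ almost surely.

We condition on $V$ because a user sees $V$ before deciding how far to trust $A$. The pnc-mechanism has neither property, since its conditional squared error also includes the clipping error.

### 5.2 The main theorem

For $t>0$, let $\ell(t)$ be the smallest value close to $t$, and set
$$\Delta(t)=t-\ell(t),\qquad\kappa(t)=\frac{\Delta(t)}t,\qquad\beta(t)=\log\frac t{\ell(t)}=-\log(1-\kappa(t)).$$
Thus $\Delta(M)$ is the sensitivity of the sum when $M$ is a public upper bound on the records.

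**Lemma 5.2.**

1. $\Delta$ is nondecreasing and $\kappa$ is nonincreasing. Hence $\log\Delta$ and $\log\kappa$ are 1-Lipschitz functions of $\log t$. The limit $\beta_*=\lim_{t\to\infty}\beta(t)$ exists and is finite.
2. Let $x,x'$ be neighbors and $t_0>0$. Let $M_-\le M_+$ be the numbers $\max(M(x),t_0)$ and $\max(M(x'),t_0)$ in increasing order. Then $\log(M_+/M_-)\le\beta(M_+)$ and $|S(x)-S(x')|\le\Delta(M_+)$.

Call a random variable $N$ *$\mu$-admissible* if $N+r\approx_\mu N$ for all $|r|\le1$. Let $v(\mu)$ be the infimum of $\mathbb EN^2$ over such $N$. This is the least variance of additive noise for a *known* sensitivity of $1$.

**Lemma 5.3.** We have
$$\frac1{4\sinh(\mu^2/4)}\le v(\mu)\le\frac1{\mu^2},$$
and $v(\nu)\to v(\mu)$ as $\nu\uparrow\mu$.

The two bounds differ by less than 0.3% for $\mu\le0.7$, which covers the per-query budgets in the QCEW experiment of [1].

**Theorem 5.4 (Main theorem).** Let $\psi$ be a neighbor function and $\gamma,\mu>0$.

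1. **Existence.** If $\mu^2>12\beta_*$, some $\mu$-gedp mechanism has exact variance and satisfies $\mathbb E(A-S)^2\le C\,\Delta(\max(M,t_0))^2$ for all $n$ and $x$. The constants $C,t_0$ depend only on $\psi,\gamma,\mu$.
2. **Impossibility.** If $\mu^2<12\beta_*$, no $\mu$-gedp mechanism has an honest variance bound, for any $n\ge1$.
3. **Sharp upper bound.** If $\beta_*=0$, some $\mu$-gedp mechanism has exact variance and satisfies
$$\mathbb E(A-S)^2\le(v(\mu)+o(1))\,\Delta(M)^2\qquad\text{as }M\to\infty,$$
uniformly in $n$ and in the other records.
4. **Matching lower bound.** For each $\eta>0$ there is $R=R(\mu,\eta)$ with the following property. Take any $\mu$-gedp mechanism and any $x$ with maximum $M>0$. Raising the largest record by some amount in $[0,R\Delta(M)]$ gives a dataset on which the mean squared error is at least $(v(\mu)-\eta)\Delta(M)^2$.

If $M'$ is the raised maximum in Part 4, Lemma 5.2 gives $\Delta(M')/\Delta(M)\le1+R\kappa(M)$. When $\beta_*=0$ this tends to $1$, so no mechanism can lower the constant in Part 3. In general it is at most $1+R$, so Part 1 has the optimal order for $M\ge t_0$.

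### 5.3 Consequences for the choice of $\psi$

For $\psi=\sqrt{\cdot}$ and $t\ge\gamma^2$, we have $\Delta(t)=2\gamma\sqrt t-\gamma^2$, so $\beta_*=0$. The optimal mean squared error is
$$(4\gamma^2v(\mu)+o(1))\,M\le(4+o(1))\,\sigma^2M.$$
Compared with the $\psi$-mechanism, the total $S$ is replaced by the maximum $M$. Compared with the pnc-mechanism, the bias, the dependence on $n$ and the factor $\mu^2/\mu_b^2$ all disappear.

For $\psi(t)=\log(t+a)$ with $a\ge0$, we have $\beta_*=\gamma$. At $\gamma=0.1$ and $\mu=1$, a setting simulated in [1], no mechanism has an honest variance bound. Webb et al. showed that one particular variance estimate behaves badly for $\log$. Part 2 gives an obstruction that applies to every mechanism. It relies on the unbounded domain in Definition 3.1.

One feature of the pnc-mechanism, its Gaussian noise, must be given up.

**Proposition 5.5.** If $\Delta$ is unbounded, there is no $\mu$-gedp mechanism for which, on every dataset, $A-S$ has law $N(0,V)$ given $V$.

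## 6 Never-Clipping Mechanisms for gedp

Each mechanism first adds Gaussian noise to a function of $M$. It then adds to $S$ symmetric noise whose law is determined by the first output, and publishes the variance $V$ of that law. Exact variance holds by construction, and the mean squared error is $\mathbb EV$. All noise variables are drawn independently, and $\bar M=\max(M,t_0)$.

Privacy follows from the next lemma. It lets the second stage overspend its budget when the first-stage noise $w$ is large, provided the privacy loss grows at most linearly in $|w|$ with slope below $\mu$.

**Lemma 6.1.** Let $P,Q$ be laws of $(W,A)$, with $W\sim N(0,1)$ under $P$ and $W\sim N(m,1)$ under $Q$. Let $P_w,Q_w$ be the conditional laws of $A$ given $W=w$. Let $\tau,\mu_2>0$, $0<\lambda<\mu_0<\mu$ and $\rho=\lambda/\mu_0$. Assume:

- (a) $m^2+\mu_2^2\le\mu_0^2$, and $P_w\approx_{\mu_2}Q_w$ for $|w|\le\tau$.
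- (b) For $|w|>\tau$, $P_w\le e^{g(w)}Q_w$, where $|mw|+m^2/2+g(w)\le\lambda|w|$.
- (c) $\rho\tau\ge\mu/2$ and $2\lambda e^{-(1-\rho^2)\tau^2/2}\le\mu-\mu_0$.

Then $D_\varepsilon(P,Q)\le\delta_\mu(\varepsilon)$ for all $\varepsilon\ge0$.

### 6.1 The basic mechanism

**Definition 6.2.** Suppose $\mu^2>12\beta_*$. Fix $b>\beta_*$ and $q>3$ with $4qb<\mu^2$. Fix $t_0$ with $\beta(t_0)\le b$, and set $a=2b/\mu$. Given a constant $K$ and a second standard normal $Z'$, compute
$$T=\bar Me^{aZ},\qquad A=S+K\Delta(T)(Z'+H_q),\qquad V=K^2\Delta(T)^2(1+\mathbb EH_q^2).$$

**Theorem 6.3.** For a suitable $K=K(b,q,\mu)$, this mechanism is $\mu$-gedp and $\mathbb EV\le C(b,q,\mu)\,\Delta(\bar M)^2$.

This is Part 1 of Theorem 5.4. The number 12 has a simple explanation. Per unit of $|Z|$, the first stage loses about $\beta_*/a$ and the second about $qa$. Finite variance requires $q>3$, and the infimum of $\beta_*/a+3a$ is $\sqrt{12\beta_*}$.

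### 6.2 The adaptive mechanism

When $\beta_*=0$, large maxima can be estimated to small relative error with a vanishing share of the budget. The next mechanism does this without knowing $M$ in advance.

**Definition 6.4.** Suppose $\beta_*=0$. Let $(N_\nu)_{\mu/2\le\nu<\mu}$ be a measurable family of symmetric $\nu$-admissible noises with $\mathbb EN_\nu^2\le4/\mu^2$. For $t\ge t_0$, define
$$h(t)=\int_{t_0}^t\frac{du}{u\,\kappa(u)^{2/3}},\qquad\theta(t)=\frac{25}\mu\,\kappa(t)^{2/3}\log\frac1{\kappa(t)}.$$
Compute $T=h^{-1}(\max\{0,h(\bar M)+Z\})$ and $\nu=\mu e^{-\theta(T)}$. Release
$$A=S+e^{\theta(T)}\Delta(T)\big(N_\nu+\kappa(T)H_4\big),\qquad V=e^{2\theta(T)}\Delta(T)^2\big(\mathbb EN_\nu^2+\kappa(T)^2\big).$$

**Theorem 6.5.** For sufficiently large $t_0=t_0(\psi,\gamma,\mu)$, this mechanism is well defined and $\mu$-gedp. As $M\to\infty$,
$$\mathbb EV\le\big(\bar v+O(\theta(M))\big)\Delta(M)^2,\qquad\bar v=\sup\{\mathbb EN_\nu^2:\mu e^{-2\theta(M)}\le\nu<\mu\}.$$
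The family $(N_\nu)$ can be chosen so that $\bar v\le v(\mu)+o(1)$.

This is Part 3 of Theorem 5.4. With $\psi=\sqrt{\cdot}$ and the simple choice $N_\nu\sim N(0,\nu^{-2})$, the bound is $4\sigma^2M\,(1+O(M^{-1/3}\log M))$.

### 6.3 An explicit mechanism for the square root

We have not optimized the constants $K$ and $t_0$ above. For the square root, exponential tails suffice and small constants are available.

Let $L=\varphi(2)/\Phi(-2)\in(2.373,2.374)$. Let $G$ have density $\varphi(u)$ on $[-2,2]$ and $\varphi(2)e^{-L(|u|-2)}$ elsewhere. This is a variant of Huber's density [17], with
$$\mathbb EG^2=1+2\Phi(-2)\,(3-2L+4/L+2/L^2)\le1.0134.$$

**Theorem 6.6.** Let $\psi=\sqrt{\cdot}$, $\sigma=\gamma/\mu$ and $\sigma_1=\sigma/0.3$. Set
$$U=\max\{0,\sqrt M+\sigma_1Z\}+5\sigma_1,\qquad s=\frac{2\sigma U}{0.94},\qquad A=S+sG,\qquad V=s^2\,\mathbb EG^2.$$
For all $\gamma,\mu>0$ and all $n$, this mechanism is $\mu$-gedp, has exact variance, and satisfies
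$$\sqrt{\mathbb E(A-S)^2}\le2.15\,\sigma\sqrt M+41\sigma^2.$$
For $0\le z\le2$, the interval $A\pm zs$ contains $S$ with probability exactly $2\Phi(z)-1$, conditionally on $s$.

## 7 Postprocessing into Microdata

Let $x$ now list one attribute for all establishments. Suppose several group-by queries, including the identity query, are answered by independent runs of our mechanisms. Let $B$ be the matrix whose rows indicate the measured groups. Let $\mathbf A$ be the vector of answers and $\Sigma$ the diagonal matrix of published variances. The unconstrained least-squares microdata of [1, §7] are
$$\hat x=(B^\top\Sigma^{-1}B)^{-1}B^\top\Sigma^{-1}\mathbf A.$$

**Corollary 7.1.** For every dataset, $\mathbb E[\hat x\mid\Sigma]=\mathbb E\hat x=x$ and $\operatorname{Cov}(\hat x\mid\Sigma)=(B^\top\Sigma^{-1}B)^{-1}$.

Thus every linear tabulation of $\hat x$, measured or not, is unbiased and has a publicly computable conditional variance.

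## 8 Numerical Comparison

Table 2 evaluates closed-form expressions with $\psi=\sqrt{\cdot}$, $\gamma=0.5$, $\mu=0.7$ and $n=208{,}868$. The first row uses summary figures for the synthetic New Jersey data of [1]. The pnc-mechanism uses $\zeta=0.01$ and the same first-stage budget as ours, $\mu_a=0.3\mu$.

| Group | Oracle $\Delta(M)/\mu$ | $\psi$-mechanism | pnc-mechanism | Theorem 6.6 |
|---|---|---|---|---|
| $M=7{,}629$, $S\approx3.03\times10^6$ | 124 | 2,486 | at least 149 | 152 |
| All records equal to 100 | 14 | 6,529 | 50 | 34 |

*Table 2: Standard deviations. The last two columns give the median published value.*

With one dominant record at this scale, the explicit mechanism adds about as much noise as the pnc bound, and its advantage is exactness. With many comparable records it also adds less noise. The table concerns a single query. In a larger workload, the pnc-mechanism can share its first stage across queries.

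## 9 Conclusions and Future Work

Under gedp, unbiased sums with exact published variances are possible when $\mu^2>12\beta_*$ and impossible when $\mu^2<12\beta_*$. When $\beta_*=0$, they cost nothing to first order.

We have not settled the boundary case $\mu^2=12\beta_*$, the optimal constant when $\beta_*>0$, or the second-order term. Another natural direction is to optimize correlated noise over a whole workload.

## Appendix A. Proofs from Section 5

### Proof of Lemma 5.2

*Part 1.* For $t<t'$, concavity gives
$$\psi(t')-\psi(t'-\Delta(t))\le\psi(t)-\psi(t-\Delta(t))\le\gamma,$$
so $\Delta(t')\ge\Delta(t)$.

Let $c>1$. If $\ell(t)>0$, convexity of $\psi\circ\exp$ gives
$$\psi(ct)-\psi(c\,\ell(t))\ge\psi(t)-\psi(\ell(t))=\gamma.$$
Hence $\ell(ct)\ge c\,\ell(t)$, and this is trivial if $\ell(t)=0$. So $\kappa$ and $\beta$ are nonincreasing.

The nondecreasing functions $\log\Delta$ and $-\log\kappa$ sum to $\log t$, which gives the Lipschitz claim. Since $\psi\circ\exp$ is convex and strictly increasing, $\psi$ is unbounded above. Thus $\ell(t)>0$ for large $t$, and $\beta_*<\infty$.

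*Part 2.* Let $t\le t'$ be the two versions of the changed value. Then $t'-t\le\Delta(t')\le\Delta(M_+)$. If $M_+>M_-$, then $M_+=t'$ and $M_-\ge t\ge\ell(M_+)$. ∎

### Proof of Lemma 5.3

*Bounds.* The noise $Z/\mu$ gives the upper bound. For the lower bound we use a two-point argument of Hammersley–Chapman–Robbins type.

Let $N$ be $\mu$-admissible, with CDF $F$ and $\mathbb EN^2<\infty$. Put $\chi(z)=\inf\{u:F(u)\ge\Phi(z)\}$, so that $\chi(Z)$ has the law of $N$. By admissibility, $F(u)\ge\Phi(z+\mu)$ implies $F(u-1)\ge\Phi(z)$. Hence $\chi(z+\mu)\ge\chi(z)+1$. A change of variables and Cauchy–Schwarz give
$$1\le\mathbb E\big[\chi(Z+\tfrac\mu2)-\chi(Z-\tfrac\mu2)\big]=\mathbb E\big[\chi(Z)\,2e^{-\mu^2/8}\sinh(\mu Z/2)\big]\le\sqrt{\mathbb EN^2\cdot4\sinh(\mu^2/4)}.$$

*Continuity.* Take the same $N$ and $\eta\in(0,1)$. Draw $N$ with probability $1-\eta$ and $2Z/\mu$ otherwise, and add an independent $\eta H_4$. Call the result $N'$. For $|r|\le1$,
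$$D_\varepsilon(N'+r,N')\le(1-\eta)\delta_\mu(\varepsilon)+\eta\,\delta_{\mu/2}(\varepsilon).$$
By (2), the left side is zero for $\varepsilon\ge\varepsilon_0=4\log(1+1/\eta)$.

On $[0,\varepsilon_0]$, the right side is continuous and strictly below $\delta_\mu$. By (1), $\delta_\nu\to\delta_\mu$ uniformly as $\nu\uparrow\mu$. So for some $\nu<\mu$ the left side is at most $\delta_\nu(\varepsilon)$ for all $\varepsilon\ge0$ and $|r|\le1$. Replacing $r$ by $-r$ gives the reverse order, so $N'$ is $\nu$-admissible.

Finally, $\mathbb EN'^2\to\mathbb EN^2$ as $\eta\to0$, and $v$ is nonincreasing. This proves the claim. ∎

### Proof of Theorem 5.4, Part 2

Suppose a $\mu$-gedp mechanism has an honest variance bound. Fix $b$ with $\mu^2/12<b<\beta_*$. Let $P_t$ be the output law on $(t,0,\dots,0)$.

Choose $c>0$ with $P_1(V\le c)>0$, and put $\pi(t)=P_t(V\le c)$. Each point of a compact subset of $(0,\infty)$ is joined to $1$ by a bounded number of steps between close values. By Lemma 3.2(1), $\pi$ is bounded away from zero on every such set.

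*Step 1: an event that separates two neighbors.* Honesty and Markov's inequality give, for $d>0$,
$$P_t(V\le c,\ |A-t|\ge d)\le c\,\pi(t)/d^2.\tag{4}$$
Let $r=\sqrt{2c}$ and $E_s=\{V\le c,\ |A-s|<r\}$. By (4), $P_s(E_s)\ge\pi(s)/2$.

Every point of $J_t=[te^{-\beta_*},te^{-b}]$ is close to $t$, because $\beta(t)\ge\beta_*$. The interval $J_t$ contains at least $t(e^{-b}-e^{-\beta_*})/(2r)$ points spaced $2r$ apart, and their events $E_s$ are disjoint. For large $t$, all these events lie in $\{V\le c,\ |A-t|\ge t(1-e^{-b})/2\}$. By (4), there is a constant $C$ such that every large $t$ has some $s\in J_t$ with
$$P_t(E_s)\le Ct^{-3}\pi(t)/2.$$

*Step 2: a recursion.* Put $u(t)=-\Phi^{-1}(\pi(t)/2)\ge0$. Since $P_s\approx_\mu P_t$,
$$\Phi(-u(s)-\mu)\le P_t(E_s)\le Ct^{-3}\,\Phi(-u(t)).$$
When $t^3\ge C$, this forces $u(s)+\mu\ge u(t)$. For $z\ge0$, Birnbaum's inequality [18] gives
$$\frac{\varphi(z)}{\Phi(-z)}\le\frac{z+\sqrt{z^2+4}}2\le z+1.$$
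Integrate from $u(t)$ to $u(s)+\mu$ and write $y=u+1$. We obtain
$$y(t)^2+2\log(t^3/C)\le(y(s)+\mu)^2.\tag{5}$$
Choose $t_*$ so that this applies to all $t\ge t_*$ and $(t_*e^{-\beta_*})^3\ge C$.

*Step 3: iteration.* Start from a large $t$ and repeatedly pass from $t$ to $s$, until the value first falls below $t_*$. Number the values in increasing order:
$$t_*e^{-\beta_*}\le s_0<t_*\le s_1<\dots<s_j.$$
Each step divides the value by at most $e^{\beta_*}$, so $j$ can be made arbitrarily large. Meanwhile $y(s_0)$ is bounded independently of $j$, because $s_0$ lies in a fixed compact set.

Put $z_k=y(s_{k-1})+\mu>0$ for $1\le k\le j+1$. Since $s_k\ge s_0e^{kb}$, inequality (5) gives $y(s_k)^2\le z_k^2-6bk$ for $1\le k\le j$. Therefore
$$z_{k+1}\le z_k+\mu-3bk/z_k.$$
With $\xi_k=z_k/k>0$, the arithmetic–geometric mean inequality gives
$$(k+1)(\xi_{k+1}-\xi_k)\le\mu-\xi_k-3b/\xi_k\le\mu-\sqrt{12b}<0.$$
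Summing,
$$0<\xi_{j+1}\le y(s_0)+\mu-\big(\sqrt{12b}-\mu\big)\sum_{k=1}^j\frac1{k+1}.$$
The right side tends to $-\infty$ as $j\to\infty$, a contradiction. ∎

### Proof of Theorem 5.4, Part 4

Suppose the claim fails for some $\eta$. Then for each positive integer $R$ there are a mechanism and a dataset $x$ for which every raised dataset has mean squared error below $(v(\mu)-\eta)\Delta(M)^2$.

For $y\in[0,R]$, let $X_y$ be $(A-S(x))/\Delta(M)$ when the largest record is raised by $y\Delta(M)$. Since $\Delta$ is nondecreasing, $X_y\approx_\mu X_{y'}$ whenever $|y-y'|\le1$. Let $Y$ be uniform on $[0,R]$ and put $N^{(R)}=X_Y-Y$. Its second moment is at most $v(\mu)-\eta$.

Let $f:\mathbb R\to[0,1]$ be continuous, $|r|\le1$ and $\varepsilon\ge0$. If $y$ and $y-r$ both lie in $[0,R]$, then
$$\mathbb Ef(X_y-(y-r))\le e^\varepsilon\,\mathbb Ef(X_{y-r}-(y-r))+\delta_\mu(\varepsilon).$$
The remaining $y\in[0,R]$ have measure at most $1$. Averaging gives
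$$\mathbb Ef(N^{(R)}+r)\le e^\varepsilon\,\mathbb Ef(N^{(R)})+\delta_\mu(\varepsilon)+1/R.$$

The second-moment bound makes the sequence tight. A weak subsequential limit $N$ has $\mathbb EN^2\le v(\mu)-\eta$ and satisfies the last inequality without the term $1/R$. Continuous $[0,1]$-valued functions approximate any Borel indicator in $L^1$ of a finite measure, so the inequality extends to indicators. By Lemma 3.2(3), $N$ is $\mu$-admissible. This contradicts the definition of $v(\mu)$. ∎

### Proof of Proposition 5.5

Suppose such a mechanism exists, and define $P_t$, $c$ and $\pi(t)>0$ as in the proof of Part 2. Since $\Delta$ is unbounded, there are close values $0<s<t$ with $d=t-s>\mu\sqrt c$.

The event $\{V\le c,\ A>s+z\sqrt V\}$ has probability at most $\Phi(-z)$ under $P_s$, and at least $\pi(t)\Phi(d/\sqrt c-z)$ under $P_t$. Privacy therefore requires
$$\pi(t)\,\Phi(d/\sqrt c-z)\le\Phi(\mu-z)\quad\text{for all }z.$$
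This fails as $z\to\infty$. ∎

## Appendix B. Proofs from Section 6

### Proof of Lemma 6.1

Let $\mathcal G=\{|W|\le\tau\}$, and fix an event $E$ and $\varepsilon\ge0$.

For $|w|>\tau$, replace $P_w$ and $Q_w$ by one common law. The modified joint laws agree with $P,Q$ on $\mathcal G$. By (a) and Lemma 3.2(2), they satisfy $\approx_{\mu_0}$. Hence
$$P(E\cap\mathcal G)-e^\varepsilon Q(E\cap\mathcal G)\le\delta_{\mu_0}(\varepsilon).$$

The likelihood ratio of $W$ is $e^{-mw+m^2/2}$. So (b) gives $dP\le e^{\lambda|w|}dQ$ outside $\mathcal G$. With $z=\max(\tau,\varepsilon/\lambda)$,
$$P(E\setminus\mathcal G)-e^\varepsilon Q(E\setminus\mathcal G)\le\mathbb E\big[(1-e^{\varepsilon-\lambda|Z|})_+;\,|Z|>\tau\big]\le\mathbb E\big[\lambda|Z|;\,|Z|>z\big]=2\lambda\varphi(z).$$

For $u\in[\mu_0,\mu]$, both $\varepsilon/u$ and $u/2$ lie in $[0,\rho z]$, so $|\varepsilon/u-u/2|\le\rho z$. By (1) and (c),
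$$\delta_\mu(\varepsilon)-\delta_{\mu_0}(\varepsilon)\ge(\mu-\mu_0)\varphi(\rho z)=(\mu-\mu_0)e^{(1-\rho^2)z^2/2}\varphi(z)\ge2\lambda\varphi(z).$$
Combining the three displays proves the lemma. ∎

In each privacy proof below, $(x,x')$ is an arbitrary *ordered* pair of neighbors and $d=|S(x)-S(x')|$. The symbols $M$ and $\bar M$ refer to $x$. We take $W$ to be the first-stage Gaussian output before any truncation, standardized under $x$. The release is a postprocessing of $(W,A)$. By Lemma 3.2, it is enough to verify (a)–(c).

### Proof of Theorem 6.3

Here $W=a^{-1}\log(T/\bar M)$. Lemma 5.2 gives
$$|m|\le b/a=\mu/2,\qquad d\le e^b\Delta(\bar M),\qquad\Delta(T)\ge e^{-a|W|}\Delta(\bar M).$$
Given $W=w$, the two answers therefore differ by a shift of $Z'+H_q$ of size at most $r(w)=e^{b+a|w|}/K$.

Since $4qb<\mu^2$, the number $\lambda_0=\mu/2+qa$ is less than $\mu$. Choose $\lambda_0<\lambda<\mu_0<\mu$ and put $\mu_2=\sqrt{\mu_0^2-\mu^2/4}$. Choose $\tau$ so large that (c) holds and
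$$(\lambda-\lambda_0)\tau\ge\mu^2/8+q\log2.$$
Set $K=e^{b+a\tau}/\min(1,\mu_2)$.

For $|w|\le\tau$ we have $r(w)\le\mu_2$, so the summand $Z'$ gives (a). For $|w|>\tau$, inequality (2) allows $g(w)=q\log2+qa|w|$. Then
$$|mw|+m^2/2+g(w)\le\lambda_0|w|+\mu^2/8+q\log2\le\lambda|w|,$$
which is (b).

Finally, $\mathbb E\Delta(T)^2\le\Delta(\bar M)^2\,\mathbb Ee^{2a|Z|}$, which gives the error bound. ∎

### Proof of Theorem 6.5

Put $\kappa_0=\kappa(t_0)$, and abbreviate
$$\kappa=\kappa(\bar M)\le\kappa_0,\qquad\Lambda=\log(1/\kappa),\qquad\theta=\theta(\bar M),\qquad\tau=10\Lambda/\mu.$$
Since $\beta_*=0$, we have $\kappa_0\to0$ as $t_0\to\infty$. In Steps 1–3, $o(1)$ refers to this limit and is uniform in $n$, $x$, $x'$ and the stated range of $w$.

Take $t_0$ large enough that $\kappa_0\le1/2$ and $\theta(t)\le\log2$ for all $t\ge t_0$. Then $\nu\in[\mu/2,\mu)$. Also $h(t)\ge\log(t/t_0)$, so $h$ is an increasing bijection from $[t_0,\infty)$ onto $[0,\infty)$. Thus the mechanism is well defined.

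*Step 1: the first stage.* Let $T_w=h^{-1}(\max\{0,h(\bar M)+w\})$, so that $|h(T_w)-h(\bar M)|\le|w|$. The derivative of $h$ with respect to $\log t$ is $\kappa(t)^{-2/3}\ge\kappa_0^{-2/3}$. Hence
$$|\log(T_w/\bar M)|\le\kappa_0^{2/3}|w|\qquad\text{for all }w.\tag{6}$$

Within a factor 2 of $\bar M$ we have $\kappa(t)\le2\kappa$, so there the derivative is at least $1/(2\kappa^{2/3})$. Since $2\kappa^{2/3}\tau=0.8\,\theta<\log2$, the point $T_w$ stays in that range when $|w|\le\tau$. Therefore
$$|\log(T_w/\bar M)|\le0.8\,\theta,\qquad\theta(T_w)=(1+o(1))\theta\qquad\text{for }|w|\le\tau.\tag{7}$$
The second estimate follows from the first and Lemma 5.2(1).

For the neighboring dataset, $\log(M_+/M_-)\le\beta(M_+)\le2\kappa(M_+)$. It follows that
$$|m|=h(M_+)-h(M_-)\le2\kappa(M_+)^{1/3}\le2\kappa^{1/3},\qquad d\le e^{2\kappa}\Delta(\bar M).$$

*Step 2: condition (a).* Let $|w|\le\tau$. By (7) and $\kappa=o(\theta)$,
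$$\frac d{e^{\theta(T_w)}\Delta(T_w)}\le\exp\big(2\kappa+0.8\,\theta-(1+o(1))\theta\big)\le1.$$
Admissibility of $N_\nu$ gives $P_w\approx_\nu Q_w$, where $\nu\le\mu_2:=\mu e^{-\theta/2}$. Put $\mu_0=\mu e^{-\theta/4}$. Since $\Lambda\to\infty$,
$$\mu_0^2-\mu_2^2=(\tfrac12+o(1))\mu^2\theta\ge4\kappa^{2/3}\ge m^2.$$

*Step 3: conditions (b) and (c).* Let $|w|>\tau$. By (2), (6) and Lemma 5.2(1), we may take
$$g(w)=4\log\Big(1+\frac d{\kappa(T_w)\Delta(T_w)}\Big)\le4\Lambda+4\log2+8\kappa+8\kappa_0^{2/3}|w|.$$
Here $4\Lambda<0.4\mu|w|$, $m=o(1)$ and $|w|>\tau\to\infty$. Hence
$$|mw|+m^2/2+g(w)\le(0.4\mu+o(1))|w|.$$
So (b) holds with $\lambda=\mu_0/2$, and $\rho=1/2$.

For (c), we have $\tau\ge\mu$ for large $t_0$. Also $2\lambda e^{-3\tau^2/8}=o(\kappa)$, whereas $\mu-\mu_0=(\frac14+o(1))\mu\theta\ge\kappa$. The mechanism is therefore $\mu$-gedp for all sufficiently large $t_0$.

*Step 4: accuracy.* Fix such a $t_0$ and let $M\to\infty$, so that $\kappa\to0$. On $\{|Z|\le\tau\}$, (7) gives $\theta(T)\le2\theta$ and
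$$V\le e^{6\theta}(\bar v+4\kappa^2)\,\Delta(M)^2.$$
For every $Z$, (6) gives $V\le4(4/\mu^2+1)e^{2|Z|}\Delta(M)^2$. By Cauchy–Schwarz,
$$\mathbb E\big[e^{2|Z|};\,|Z|>\tau\big]=O(e^{-\tau^2/4})=o(\kappa).$$
Since $\bar v\le4/\mu^2$, we conclude that $\mathbb EV\le(\bar v+O(\theta))\Delta(M)^2$.

*Step 5: choice of noise.* Take $\mu/2=\nu_1<\nu_2<\cdots$ tending to $\mu$. For $\nu\in[\nu_k,\nu_{k+1})$, use one fixed $\nu_k$-admissible noise with second moment at most $\min\{v(\nu_k)+1/k,\ 4/\mu^2\}$.

Multiply it by an independent random sign to make it symmetric. This preserves admissibility, by Lemma 3.2(3) and the joint convexity of $D_\varepsilon$. Lemma 5.3 now gives $\bar v\le v(\mu)+o(1)$. ∎

### Proof of Theorem 6.6

*The noise.* Let $f$ and $F$ be the density and CDF of $G$. Since $L>2$, $\log f$ is concave and $L$-Lipschitz. In particular, the law of $G+r$ is at most $e^{L|r|}$ times the law of $G$.

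On $[-2,2]$ we have $F=\Phi$. For $u<-2$,
$$f(u)=LF(u)\le\varphi(\Phi^{-1}(F(u))),$$
because $\varphi(z)/\Phi(z)\ge L$ for $z\le-2$. By symmetry, $\Phi^{-1}\circ F$ is 1-Lipschitz on $\mathbb R$. A log-concave location family has monotone likelihood ratios, so by the Neyman–Pearson lemma the most powerful tests are half-lines. Hence $G+r\approx_{|r|}G$.

*Privacy.* The mechanism depends on $(\gamma,\mu)$ only through $\sigma$. A change of at most $\gamma$ on the square root scale splits into $k$ changes of at most $\gamma/k$. By Lemma 3.2(1), it suffices to treat $(\gamma/k,\mu/k)$. So we may assume $\mu\le0.1$.

Put $y=\sqrt M$ and $U_w=\max\{0,y+\sigma_1w\}+5\sigma_1$. We have $|m|\le\gamma/\sigma_1=0.3\mu$.

If $w\ge-5$, then $y\le U_w$. If $w<-5$, then
$$y\le U_w+(|w|-5)\sigma_1\le U_w|w|/5.$$
Also $d\le\gamma(2y+\gamma)$ and $\gamma/2=0.15\mu\sigma_1\le0.003\,U_w$. The shift of $G$ is therefore at most
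$$0.94\mu\,\frac{y+\gamma/2}{U_w}\le0.943\,\mu\max\{1,|w|/5\}.$$

Apply Lemma 6.1 with $\tau=5$, $\mu_2=0.943\mu$, $\mu_0=0.99\mu$ and $\lambda=0.75\mu$.

- (a) holds because $0.3^2+0.943^2<0.99^2$.
- (b) holds because $m^2/2\le0.0009\mu|w|$ for $|w|>5$, and $0.3+0.0009+2.374\cdot0.943/5<0.75$.
- (c) holds because $\rho\tau>3$, $(1-\rho^2)\tau^2/2>5.3$ and $1.5\,e^{-5.3}<0.01$.

*Accuracy.* We have $U\le y+5\sigma_1+\sigma_1Z_+$ and $\mathbb EZ_+^2=1/2$. Minkowski's inequality gives
$$\sqrt{\mathbb EV}\le\sqrt{1.0134}\,\frac{2\sigma}{0.94}\Big(y+\frac{5+2^{-1/2}}{0.3}\,\sigma\Big)\le2.15\,\sigma y+41\sigma^2.$$
The coverage claim holds because $G$ is independent of $s$ and $F=\Phi$ on $[-2,2]$. ∎

## Appendix C. Proof from Section 7

### Proof of Corollary 7.1

The pairs $(A_i,V_i)$ are independent, each has exact variance, and each $V_i$ is positive. Given $\Sigma$, the vector $\mathbf A-Bx$ therefore has mean zero and covariance $\Sigma$.

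The identity query gives $B$ full column rank, and
$$\hat x-x=(B^\top\Sigma^{-1}B)^{-1}B^\top\Sigma^{-1}(\mathbf A-Bx).$$
This gives both conditional formulas.

The conditional covariance is dominated by the diagonal matrix of identity-query variances, whose trace has finite expectation. So $\hat x$ is square integrable and $\mathbb E\hat x=x$. ∎
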